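# Logistic Variational Bayes with a Data-Independent Truncation

Claude

*Autonomous unpublished manuscript*

## Abstract

Variational logistic regression requires the Gaussian expectation of the softplus function, which Komodromos, Evangelou and Filippi (2024) bound by a series truncated after $2l-1$ terms. We ask whether the truncation can be fixed once, for all datasets. For their bound it cannot: the resulting posterior is inconsistent even for a fair coin, and its worst-case excess Kullback–Leibler divergence has order $n/l$. The excess is also unbounded for the standard tangent, tilted and piecewise bounds, and for fixed quadrature rules. We then show that reweighting $K$ terms of the series and adding one elementary correction gives a convex, closed-form bound with excess $O\big(pK^2(3+2\sqrt2)^{-2K}\big)$ in dimension $p$. This holds for every sample size, design, response vector and Gaussian prior. Twelve terms give an excess below $10^{-12}p$. A matching lower bound shows that the rate is optimal for corrections of this form.

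## 1 Introduction

Consider binary responses $y_i$ with covariates $x_i\in\mathbb R^p$, a prior $\Pi_0=N_p(m,S)$, and the log-likelihood

$$\sum_{i=1}^n\{y_ix_i^\top\beta-\psi(x_i^\top\beta)\},\qquad \psi(x)=\log(1+e^x).$$

Variational inference approximates the posterior $\Pi$ by $q=N_p(\mu,\Sigma)$, taken from the full Gaussian family $\mathcal Q'$ or from the mean-field family $\mathcal Q$, in which $\Sigma$ is diagonal. The only intractable part of the Evidence Lower Bound (ELBO) is

$$F(\vartheta,\tau)=\mathbb E\,\psi(X),\qquad X=\vartheta+\tau Z,\quad Z\sim N(0,1).$$

In practice $F$ is replaced by a *surrogate* $B$, and one minimizes

$$\Psi_B(q)=\sum_{i=1}^n\{B(\vartheta_i,\tau_i)-y_i\vartheta_i\}+D_{\rm KL}(q\|\Pi_0),\qquad \vartheta_i=x_i^\top\mu,\quad\tau_i^2=x_i^\top\Sigma x_i.\tag{1}$$

Thus $-\Psi_F$ is the ELBO, and $-\Psi_B$ remains a lower bound on the log evidence when $B\ge F$. Write $q^*$ for the minimizer of $\Psi_F$ and $q_B$ for a minimizer of $\Psi_B$. The cost of the surrogate is the *excess*

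$$\mathcal E(q_B)=D_{\rm KL}(q_B\|\Pi)-D_{\rm KL}(q^*\|\Pi)=\Psi_F(q_B)-\Psi_F(q^*).$$

Let $\mathcal R_p(B)$ be the supremum of the excess over all $n$, all data and all Gaussian priors. If $\Psi_B$ has several minimizers we take the infimum of their excesses, and if it has none the excess is infinite.

The classical surrogates are the quadratic tangent bounds of Böhning & Lindsay (1988) and Jaakkola & Jordan (2000). The latter is equivalent to Pólya-Gamma variational inference (Durante & Rigon, 2019), and was sharpened by Anceschi et al. (2024). Other choices include the tilted bound (Saul et al., 1996; Knowles & Minka, 2011), piecewise bounds (Marlin et al., 2011) and Gauss–Hermite quadrature.

Komodromos et al. (2024) proposed the method VI-PER, which uses the upper bound

$$\eta_l(\vartheta,\tau)=\tau\phi(\vartheta/\tau)+\vartheta\Phi(\vartheta/\tau)+\sum_{k=1}^{2l-1}(-1)^{k-1}a_k.$$

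Here $\phi$ and $\Phi$ are the standard normal density and distribution function, the first two terms sum to $\mathbb EX_+$, and

$$a_k=\frac{\mathbb E e^{-k|X|}}{k}=\frac{e^{k^2\tau^2/2}}{k}\Big[e^{k\vartheta}\Phi\Big(-\frac\vartheta\tau-k\tau\Big)+e^{-k\vartheta}\Phi\Big(\frac\vartheta\tau-k\tau\Big)\Big].$$

They select $l=12$ by inspecting the error in a single integral. However, (1) adds $n$ such errors, so it is natural to ask whether any one order can serve all datasets.

More recently, Holmes et al. (2026) observed that the differentiated series is inaccurate near the origin, warned that this is a risk for large datasets, and used Chebyshev interpolation to approximate logit-normal moments. Li (2026) certified the minimax normal-scale mixtures of Monahan & Stefanski (1992) up to order 50. These works control the error in one integral. Statistical guarantees are known for exact Gaussian variational inference (Katsevich & Rigollet, 2024), tangent bounds (Ghosh et al., 2022) and polynomial likelihood approximations (Huggins et al., 2017), under assumptions on the data. We know of no earlier closed-form surrogate shown to have $\mathcal R_p(B)<\infty$.

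**Contributions:** We construct a convex upper bound on $F$ from $a_1,\dots,a_K$ whose worst-case excess is finite and decays geometrically in $K$. We also control the distance between its variational posterior and $q^*$, and extend both results to sparse Gaussian process (GP) classification. We then prove that $\mathcal R_p=\infty$ for the tangent, tilted, piecewise, quadrature and series surrogates above, and that our rate is optimal within a class containing both $\eta_l$ and the new bound.

## 2 Proposal

This section introduces the bound and then derives its consequences for the variational posterior. Proofs are given in the Appendix.

### 2.1 A New Bound

We measure the error of a surrogate relative to the *Jensen gap* $F(\vartheta,\tau)-\psi(\vartheta)$. The reason is that, at $q^*$, the Jensen gaps of all $n$ observations sum to at most $p$, whatever the data. A bound with small error on this scale must be exact at $\tau=0$, which no reweighting of finitely many $a_k$ can achieve. We therefore also subtract the known error at $\tau=0$, damping this correction as $\tau$ grows in order to preserve convexity.

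Fix $K\ge5$, let $T_k$ be the Chebyshev polynomials of the first kind, and put

$$\rho=3+2\sqrt2,\qquad \varepsilon=\varepsilon_K=\frac{6(K+9)}{T_{K-1}(3)}\le70(K+9)\rho^{-K}.$$

Note that $\varepsilon\le\varepsilon_5<0.15$. Define coefficients $c_j$ and weights $\omega_k$ by

$$\sum_{j=0}^Kc_jz^j=\frac{(1+z)\,T_{K-1}(1+2z)}{2\,T_{K-1}(3)},\qquad \omega_k=\sum_{j=k}^Kc_j+\frac{\varepsilon}{48}\mathbf 1\{k\le2\}.$$

The Chebyshev tail sums follow the acceleration of alternating series by Cohen et al. (2000). The factor $1+z$ removes a kink at the origin, and the term $\varepsilon/48$ makes the error one-sided. The proposed bound is

$$\zeta_K(\vartheta,\tau)=\tau\phi(\vartheta/\tau)+\vartheta\Phi(\vartheta/\tau)+\sum_{k=1}^K(-1)^{k-1}\omega_ka_k-e^{-2\tau^2}r(\vartheta),\tag{2}$$

extended to $\tau=0$ by continuity, where

$$r(x)=\sum_{k=1}^K(-1)^{k-1}\frac{\omega_k}{k}e^{-k|x|}-\log(1+e^{-|x|}).$$

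Throughout, $w=\psi''\le1/4$, $h=\mathbb Ew(X)$, and $H=\nabla^2F$ is the Hessian in $(\vartheta,\tau)$. Gaussian integration by parts gives $\partial_\tau F=\tau h$.

**Theorem 2.1.** *The error $D=\zeta_K-F$ is twice continuously differentiable. For all $\vartheta\in\mathbb R$, $\tau\ge0$ and $v\in\mathbb R^2$:*

*(a) $0\le D\le\frac\varepsilon4\{F(\vartheta,\tau)-\psi(\vartheta)\}$;*

*(b) $-\varepsilon H\preceq\nabla^2D\preceq\varepsilon H$ and $|\partial_\tau D|\le\varepsilon\tau h$;*

*(c) $|v^\top\nabla D|\le\varepsilon\tau\,(h\,v^\top Hv)^{1/2}$.*

In particular, $\zeta_K$ is a convex upper bound on $F$. Part (c) is what makes the excess quadratic in $\varepsilon$.

### 2.2 Applications to Classification

#### 2.2.1 Variational Logistic Regression

Write $\Sigma=LL^\top$, with $L$ lower triangular and having positive diagonal.

**Theorem 2.2.** *For either variational family, any data and any Gaussian prior, $\Psi_{\zeta_K}$ is strictly convex in $(\mu,L)$ and has a unique minimizer $q_K$. Moreover,*

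$$\mathcal E(q_K)\le\varepsilon_K^2\,p,\qquad 0\le\min\Psi_{\zeta_K}-\min\Psi_F\le\varepsilon_K\,p/4.$$

The model may be misspecified, the data separable, and the covariates and prior variance arbitrarily large. The second inequality shows that the reported evidence bound is also uniformly close to the optimal ELBO.

Komodromos et al. (2024) assess a surrogate by its divergence from a Monte Carlo version of $q^*$. The next result controls the divergence from $q^*$ itself.

**Theorem 2.3.** *Use the family $\mathcal Q'$, suppose $\varepsilon^2p\le1/100$, and let $\kappa=\sum_ix_i^\top Sx_i$. The covariances of $q_K$ and $q^*$ satisfy*

$$e^{-3\varepsilon\sqrt p}\,\Sigma^*\preceq\Sigma_K\preceq e^{3\varepsilon\sqrt p}\,\Sigma^*,$$

*and*

$$\max\{D_{\rm KL}(q^*\|q_K),\,D_{\rm KL}(q_K\|q^*)\}\le7\varepsilon^2p\log(e+\kappa).$$

#### 2.2.2 Gaussian Process Classification

Consider the sparse approximation of Hensman et al. (2015) with $M$ inducing points and kernel matrices $\mathbf K_{nn},\mathbf K_{nm},\mathbf K_{mm}$. Put $\mathbf Q=\mathbf K_{nm}\mathbf K_{mm}^{-1}\mathbf K_{nm}^\top$. The objective has the form (1), with $S=\mathbf K_{mm}$, with $x_i^\top$ the rows of $\mathbf K_{nm}\mathbf K_{mm}^{-1}$, and with

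$$\vartheta_i=o_i+x_i^\top\mu,\qquad\tau_i^2=\nu_i+x_i^\top\Sigma x_i.\tag{3}$$

The offsets $o_i$ come from the mean function, and $\nu_i=(\mathbf K_{nn}-\mathbf Q)_{ii}\ge0$. The excess is again $\Psi_F(q)-\min\Psi_F$.

**Corollary 2.4.** *For a fixed kernel and fixed inducing points, Theorems 2.2 and 2.3 hold with $p$ replaced by $M+\frac14\operatorname{tr}(\mathbf K_{nn}-\mathbf Q)$ and with $\kappa=\operatorname{tr}\mathbf Q$.*

### 2.3 Computational Complexity

Evaluating (2) takes $O(K)$ operations per observation and involves no local variational parameters. An excess below $\gamma$ needs only $K=O(\log(p/\gamma))$ terms. Table 1 lists the guarantees. For comparison, $\eta_{12}$ uses 23 of the same terms.

*Table 1: Guarantees for $\zeta_K$, rounded upwards.*

| $K$ | $\varepsilon_K$ | Bound on $\mathcal R_p(\zeta_K)/p$ |
|---|---|---|
| 6 | $2.7\times10^{-2}$ | $7.2\times10^{-4}$ |
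| 8 | $9.0\times10^{-4}$ | $8.0\times10^{-7}$ |
| 10 | $3.0\times10^{-5}$ | $8.7\times10^{-10}$ |
| 12 | $9.6\times10^{-7}$ | $9.2\times10^{-13}$ |

### 2.4 Implementation Details

The weights are rational and are computed once. For $K=5$ they are $(1153,1120,928,512,128)/1154$, with $\varepsilon_5/48$ added to the first two. The polynomial defining the $c_j$ has only negative real zeros and equals one at $z=1$. Hence the $c_j$ are probabilities and $0\le\omega_k\le1+\varepsilon/48$, so the reweighting introduces no large coefficients.

## 3 Worst-Case Comparison

We now compare $\zeta_K$ with existing surrogates. All statements hold for both variational families.

### 3.1 The Truncated Series

**Theorem 3.1.** *Let $B=\eta_l$.*

*(a) Take $p=1$, $x_i=1$, the prior $N(0,1)$, and independent $y_i\sim\mathrm{Bernoulli}(1/2)$. Fix $l$ and let $n\to\infty$. Almost surely, every sequence of minimizers $N(\mu_n,\sigma_n^2)$ satisfies $\sigma_n\to0$ and $|\mu_n|\to b_l$, where $b_l>0$ solves $e^{-b}+2e^{-2lb}=1$.*

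*(b) The excess is always at most $n/(2l)$. If $n/l$ exceeds an absolute constant, there is a problem with $p=1$ and $n$ observations on which every minimizer has excess at least $n/(250l)$.*

Since $b_{12}\approx0.12$, VI-PER at its default order becomes certain that a fair coin has probability about $0.47$ or $0.53$. The coverage of its credible intervals tends to zero. By (b), a uniformly bounded excess requires a number of terms proportional to $n$.

### 3.2 Other Surrogates

**Theorem 3.2.** *For every $p\ge1$, $\mathcal R_p(B)=\infty$ in each of the following cases.*

*(a) $B=\mathbb Eg(X)$, where $g$ is measurable with polynomial growth, and $g-\psi$ is continuous and nonconstant on some open interval.*

*(b) $B=\inf_{g\in\mathcal G}\mathbb Eg(X)$, where each $g\in\mathcal G$ majorizes $\psi$ and is a polynomial of degree at most two on $(-\infty,0]$, and $B\le\psi(\vartheta)+\tau^2/8$.*

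*(c) $B=\inf_a\{a^2\tau^2/2+\psi(\vartheta+(1-2a)\tau^2/2)\}$, the tilted bound.*

*(d) $B=\sum_{j=1}^J\alpha_j\psi(\vartheta+\tau z_j)$, with fixed nodes and fixed nonnegative weights.*

Case (a) covers fixed piecewise bounds, polynomial approximations, integrated normal-scale mixtures and every reweighting of finitely many $a_k$. Accelerating the series therefore does not suffice by itself. Case (b) covers the bounds of Böhning & Lindsay, Jaakkola & Jordan, and Anceschi et al. Case (d) covers Gauss–Hermite quadrature of any fixed order.

### 3.3 Optimality

Let $\mathcal B_K$ be the class of surrogates $\mathbb Eg(X)+\chi(\tau)f(\vartheta)$ in which:

- on each half-line, $g$ is a linear combination of $1,x,e^{-|x|},\dots,e^{-K|x|}$;
- $f$ is any continuous function;
- $\chi\in C^2(\mathbb R)$ attains its maximum at zero, with $\chi(0)=1$.

Members need not be convex or upper bounds. We have $\eta_l\in\mathcal B_{2l-1}$ and $\zeta_K\in\mathcal B_K$.

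**Theorem 3.3.** *For all $K\ge5$ and $p\ge1$,*

$$\frac1{15}\,pK^2\rho^{-2K}\le\inf_{B\in\mathcal B_K}\mathcal R_p(B)\le\mathcal R_p(\zeta_K)\le4900\,p(K+9)^2\rho^{-2K}.$$

The two sides agree up to an absolute constant. Comparing them shows that $\zeta_{K+4}$ has a smaller worst-case excess than every member of $\mathcal B_K$.

## 4 Discussion

The truncation order in variational logistic regression can be chosen before seeing the data, provided the series is reweighted and corrected at zero variance. At essentially the same cost per term, the worst-case excess falls from order $n/K$ to order $pK^2\rho^{-2K}$, and the objective becomes convex.

Several limitations remain. The guarantees are relative to the best Gaussian approximation, so they do not address the error of the Gaussian family itself. They assume exact arithmetic, and we report no numerical experiments. Theorem 3.2 concerns worst cases and does not cover quadrature whose order adapts to the data. Theorem 3.3 is specific to $\mathcal B_K$, and other building blocks may converge faster. Finally, we have not determined whether the logarithm in Theorem 2.3 is necessary.

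## A Proofs

We write $u=e^{-|x|}$, so that $\psi(x)=x_++\log(1+u)$ and $w(x)=u/(1+u)^2$.

### A.1 Proof of Theorem 2.1

Put $\delta=\varepsilon/12$.

**Lemma A.1.** *The function $r$ is $C^2$ on $\mathbb R$, and*

$$|r|\le0.7\delta w,\qquad|r'|\le0.4\delta w,\qquad|r''|\le2\delta w,\qquad0\le r''+4r\le3\delta w.$$

*Proof.* Let $d=1/T_{K-1}(3)=2\delta/(K+9)\le\delta/7$ and

$$G(u)=\sum_jc_j(-u)^j=\tfrac d2(1-u)T_{K-1}(1-2u).$$

Since $\sum_jc_j=1$, we have $(1-G(u))/(1+u)=\sum_{k=1}^K(-u)^{k-1}\sum_{j\ge k}c_j$. Integration gives $r=r_0+\delta b/4$, where

$$r_0(x)=-\int_0^u\frac{G(t)}{1+t}\,dt,\qquad b(x)=u-\frac{u^2}2.$$

For $x>0$,

$$r_0'=w(1+u)G,\quad r_0''=-w\{G+u(1+u)G'(u)\},\quad b'=-u(1-u),\quad b''=u(1-2u).$$

Both $r_0$ and $b$ are even, and their first derivatives vanish as $x\downarrow0$. Hence both are $C^2$.

On $[-1,1]$ we have $|T_k|\le1$ and $\sqrt{1-y^2}\,|T_k'(y)|\le k$. Therefore

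$$|G|\le\tfrac d2(1-u),\qquad|uG'|\le\tfrac d2\big\{u+(K-1)\sqrt{u(1-u)}\big\}\le\tfrac d2\big\{u+\tfrac{K-1}2\big\}.$$

It follows that $|r_0'|\le dw/2$, that $|r_0''|\le d(K+1)w/2$, and that $|r_0|\le\frac d2\int_{|x|}^\infty w\le dw$. In particular $|r_0''+4r_0|\le\delta w$.

For $u\in[0,1]$, elementary calculus gives

$$1\le\frac bw\le2,\qquad\frac{|b'|}w\le\frac{32}{27},\qquad\frac{|b''|}w\le4,\qquad\frac{b''+4b}{w}=(1+u)^2(5-4u)\in\Big[4,\frac{27}4\Big].$$

Adding the estimates for $r_0$ and $\delta b/4$ proves the lemma. ∎

By (2), $D=\mathbb Er(X)-e^{-2\tau^2}r(\vartheta)$. This is $C^2$ by the lemma and dominated convergence.

*Part (a).* The heat equation gives

$$D=\frac12\int_0^{\tau^2}e^{-2(\tau^2-t)}\,\mathbb E(r''+4r)(\vartheta+\sqrt tZ)\,dt,\qquad F-\psi(\vartheta)=\frac12\int_0^{\tau^2}\mathbb Ew(\vartheta+\sqrt tZ)\,dt.$$

The claim follows from Lemma A.1, since $3\delta=\varepsilon/4$.

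*Part (b).* Since $|(\log w)'|\le1$, the ratio $w(X)/w(\vartheta)$ lies between $e^{-\tau|Z|}$ and $e^{\tau|Z|}$. Use symmetry and Jensen's inequality under the densities $\phi(z)$ and $z^2\phi(z)$, with $\mathbb E|Z|<0.8$ and $\mathbb E|Z|^3<1.6$. This gives

$$h\ge w(\vartheta)e^{-0.8\tau},\qquad v^\top Hv=\mathbb E[w(X)(v_1+v_2Z)^2]\ge w(\vartheta)e^{-1.6\tau}|v|^2.\tag{4}$$

The Hessian of $\mathbb Er(X)$ lies between $\pm2\delta H$. The Hessian of $e^{-2\tau^2}r(\vartheta)$ is

$$e^{-2\tau^2}\begin{pmatrix}r''&-4\tau r'\\-4\tau r'&(16\tau^2-4)r\end{pmatrix}.$$

By its row sums, its operator norm is at most $\delta w(\vartheta)e^{-2\tau^2}\{1.6\tau+\max(2.8,11.2\tau^2)\}$. The maxima of $\tau^je^{-2\tau^2+1.6\tau}$ over $\tau\ge0$ are below $1.4$, $0.81$ and $0.68$ for $j=0,1,2$. By (4), this Hessian lies between $\pm9\delta H$. Thus $\nabla^2D$ lies between $\pm11\delta H$. Similarly,

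$$|\partial_\tau D|=\tau\,|\mathbb Er''(X)+4e^{-2\tau^2}r(\vartheta)|\le\delta\tau\{2h+2.8e^{-2\tau^2}w(\vartheta)\}\le6\delta\tau h.\tag{5}$$

*Part (c).* Put $W=(h\,v^\top Hv)^{1/2}$. By (4), $W\ge w(\vartheta)e^{-1.2\tau}|v|$. We have

$$v^\top\nabla D=\mathbb E[r'(X)(v_1+v_2Z)]-e^{-2\tau^2}\{r'(\vartheta)v_1-4\tau r(\vartheta)v_2\}.$$

Cauchy–Schwarz bounds the first term by $0.4\delta W$. As $e^{-2\tau^2+1.2\tau}\le1.2$, the second is bounded by $1.2\delta(0.4+2.8\tau)W$. For $\tau\ge1/5$ the sum is at most $8\delta\tau W$.

For $\tau\le1/5$ we have $\mathbb Ee^{\tau|Z|}\le1+\tau$, by convexity and $2e^{0.02}\Phi(0.2)<1.2$. Hence

$$|\partial_\vartheta D|\le2\delta w(\vartheta)\,\mathbb E(e^{\tau|Z|}-1)+2\tau^2|r'(\vartheta)|\le2.16\,\delta\tau w(\vartheta).$$

Also $h\le1.2w(\vartheta)$, so (5) gives $|\partial_\tau D|\le5.2\,\delta\tau w(\vartheta)$. Therefore $|v^\top\nabla D|\le5.7e^{0.24}\delta\tau W\le8\delta\tau W$. ∎

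### A.2 Proof of Theorem 2.2

Here and in Section A.3 we work in the general setting (3), with $p$ the dimension of $\mu$ and $p_*=p+\frac14\sum_i\nu_i$. This also proves Corollary 2.4.

For $t\in[0,1]$ put $B_t=F+tD$ and $\Psi_t=\Psi_{B_t}=\Psi_F+t\Delta$, where $\Delta=\sum_iD(\vartheta_i,\tau_i)$. A subscript $i$ denotes evaluation at $(\vartheta_i,\tau_i)$. By Theorem 2.1(b), we may write

$$\partial_\tau B_t(\vartheta_i,\tau_i)=\tau_i\tilde h_i,\qquad(1-\varepsilon)h_i\le\tilde h_i\le(1+\varepsilon)h_i.$$

*Convexity.* We use the parametrization $\theta=(\mu,L)$, as Challis & Barber (2013) do for the exact ELBO. Each $\tau_i$ is a smooth convex function of $L$, and is constant if $x_i=0$. Along a line in $\theta$, let $v_i=(\dot\vartheta_i,\dot\tau_i)$. The second derivative of the $i$th data term is

$$v_i^\top\nabla^2B_t\,v_i+\tau_i\tilde h_i\ddot\tau_i\ge(1-\varepsilon)v_i^\top H_iv_i.\tag{6}$$

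Up to a constant, the prior term is

$$\tfrac12(\mu-m)^\top S^{-1}(\mu-m)+\tfrac12\operatorname{tr}(L^\top S^{-1}L)-\sum_j\log L_{jj}.$$

It has a positive definite Hessian and compact sublevel sets. The data terms are nonnegative, since $B_t\ge\psi(\vartheta)\ge y\vartheta$. Thus $\Psi_t$ is strictly convex and has a unique minimizer $\theta_t$, which is $C^1$ in $t$ by the implicit function theorem.

*A bound free of the data.* Both families are closed under $L\mapsto cL$ for $c>0$. Differentiating at $c=1$ shows that, at $\theta_t$,

$$\sum_i\tilde h_i\,x_i^\top\Sigma x_i+\operatorname{tr}(S^{-1}\Sigma)=p.$$

Since $h_i\le1/4$, this yields

$$\sum_ih_i\tau_i^2\le\frac{p_*}{1-\varepsilon}.\tag{7}$$

At $t=0$ the right side can be replaced by $p_*$. Convexity in $\tau$ gives $F-\psi(\vartheta)\le\tau\partial_\tau F=h\tau^2$. Theorem 2.1(a) therefore implies

$$0\le\min\Psi_1-\min\Psi_0\le\Delta(\theta_0)\le\varepsilon p_*/4.$$

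*The path of minimizers.* Differentiating $\nabla\Psi_t(\theta_t)=0$ gives $\nabla^2\Psi_t\,\dot\theta_t=-\nabla\Delta$. Define $V_t\ge0$ by

$$V_t^2=\dot\theta_t^\top\nabla^2\Psi_t\,\dot\theta_t=-\nabla\Delta^\top\dot\theta_t,$$

and let the $v_i$ now correspond to the direction $\dot\theta_t$. Theorem 2.1(c), Cauchy–Schwarz, (6) and (7) give

$$V_t^2\le\varepsilon\Big(\sum_ih_i\tau_i^2\Big)^{1/2}\Big(\sum_iv_i^\top H_iv_i\Big)^{1/2}\le\frac{\varepsilon\sqrt{p_*}}{1-\varepsilon}\,V_t.$$

Hence $V_t\le V:=\varepsilon\sqrt{p_*}/(1-\varepsilon)$. Finally, $\nabla\Psi_F(\theta_t)=-t\nabla\Delta(\theta_t)$, so

$$\mathcal E(q_K)=\int_0^1\frac{d}{dt}\Psi_F(\theta_t)\,dt=\int_0^1tV_t^2\,dt\le\frac{V^2}2\le\varepsilon^2p_*.\qquad∎$$

### A.3 Proof of Theorem 2.3

The hypothesis gives $\varepsilon\le0.1$ and $V\le1/9$. Fix $t$ and write the velocity of the path as $\dot\mu=L\alpha$ and $\dot\Sigma=2LAL^\top$, with $A$ symmetric. Put $\xi_i=L^\top x_i$ and $P=L^\top S^{-1}L$. Consider the curve

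$$s\mapsto\big(\mu+sL\alpha,\ L(I+sA)^2L^\top\big),$$

which has this velocity at $s=0$. Along it, $\tau_i=(\nu_i+|(I+sA)\xi_i|^2)^{1/2}$ is convex, $|\dot\tau_i|\le|A\xi_i|$, and $\dot\vartheta_i=\xi_i^\top\alpha$.

At a stationary point, the second derivative along a curve depends only on its velocity. Applying (6) on this curve therefore gives

$$V^2\ge V_t^2\ge0.9\sum_iv_i^\top H_iv_i+\alpha^\top P\alpha+\|A\|_F^2.\tag{8}$$

The first derivative along such a curve vanishes for every symmetric $A$. This gives the usual stationarity equation (cf. Opper & Archambeau, 2009),

$$P+\sum_i\tilde h_i\xi_i\xi_i^\top=I.\tag{9}$$

In particular $\Sigma\preceq S$, so $\sum_i|\xi_i|^2\le\kappa$.

It remains to control $\alpha$. Let $z_i=\mathbb E[w(X_i)Z]/h_i$, where $X_i=\vartheta_i+\tau_iZ$. Jensen's inequality under the law of $Z$ tilted by $w(X_i)/h_i$ gives

$$v_i^\top H_iv_i\ge h_i(\dot\vartheta_i+z_i\dot\tau_i)^2,\qquad e^{z_i^2}\le\frac{\mathbb E[w(X_i)e^{z_iZ}]}{h_i}\le\frac{e^{z_i^2/2}}{4h_i}.$$

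Thus $h_i\le e^{-z_i^2/2}/4$. Let $\Lambda=\log(e+\kappa)\ge1$. Separating the cases $z_i^2\le2\Lambda$ and $z_i^2>2\Lambda$ shows that $h_iz_i^2\le2\Lambda(h_i+e^{-\Lambda}/4)$. By (9),

$$\sum_ih_iz_i^2\dot\tau_i^2\le2\Lambda\Big(\frac1{0.9}+\frac14\Big)\|A\|_F^2.$$

Using (9) again, and then (8),

$$|\alpha|^2=\alpha^\top P\alpha+\sum_i\tilde h_i\dot\vartheta_i^2\le\alpha^\top P\alpha+2.2\sum_iv_i^\top H_iv_i+6\Lambda\|A\|_F^2\le6\Lambda V^2.$$

The Riemannian metric $\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_F$ on positive definite matrices has distance $(\sum_j\log^2\lambda_j)^{1/2}$ between $\Sigma$ and $\Sigma'$, where the $\lambda_j$ are the eigenvalues of $\Sigma^{-1}\Sigma'$ (Bhatia, 2007, Section 6.1). Our path has speed $2\|A\|_F\le2V$. Hence any two of its covariances satisfy $\sum_j\log^2\lambda_j\le4V^2$. Since $2V\le3\varepsilon\sqrt{p_*}$, the first claim follows.

It also follows that $|\Sigma_s^{-1/2}(\mu_1-\mu_0)|\le e^V\sqrt{6\Lambda}\,V$ for $s\in\{0,1\}$, and that $\lambda_j-1-\log\lambda_j\le\frac12e^{2V}\log^2\lambda_j$. By the formula for the divergence between Gaussians, both divergences are at most

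$$\tfrac12e^{2V}(6\Lambda+2)V^2\le4e^{2/9}\Lambda\,\frac{\varepsilon^2p_*}{0.81}\le7\Lambda\varepsilon^2p_*.\qquad∎$$

### A.4 Proof of Theorem 3.1

Summing a finite geometric series gives

$$\eta_l=F+\mathbb ER_l(X),\qquad R_l(x)=\int_0^u\frac{t^{2l-1}}{1+t}\,dt\in\Big[0,\frac1{2l}\Big].$$

Thus $\Psi_{\eta_l}$ is continuous and $\Psi_F\le\Psi_{\eta_l}\le\Psi_F+n/(2l)$. Minimizers therefore exist and have excess at most $n/(2l)$.

*Part (a).* The even function $\Gamma(x)=\log\cosh(x/2)+R_l(x)$ has derivative $(1-u-2u^{2l})/\{2(1+u)\}$ for $x>0$. Its minimizers are therefore exactly $\pm b_l$. Moreover,

$$\Psi_{\eta_l}(q)/n=\log2+\mathbb E_q\Gamma(\beta)-(\bar y-\tfrac12)\mu+D_{\rm KL}(q\|\Pi_0)/n.$$

Comparison with $N(b_l,1/n)$ shows that, almost surely, minimizers $q_n$ satisfy

$$\mathbb E_{q_n}\Gamma\le\min\Gamma+o(1)(1+|\mu_n|).$$

Since $\Gamma(x)\ge|x|/2-\log2$, the means are bounded and $\mathbb E_{q_n}\Gamma\to\min\Gamma$. Every neighbourhood of $\{\pm b_l\}$ thus has mass tending to one. For Gaussians this forces $\sigma_n\to0$ and $|\mu_n|\to b_l$.

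*Part (b), lower bound.* Let $n$ be even and put $\lambda=n/l\ge1$. Take $x_i=1$, $\bar y=1/2$ and $\Pi_0=N(0,s^2)$ with $s^2=4/(nl)$. Dropping additive constants,

$$\Psi_F=n\,\mathbb E_q\log\cosh(\beta/2)+D_{\rm KL}(q\|\Pi_0),\qquad\Psi_{\eta_l}=\Psi_F-n\,\mathbb E_q\gamma(\beta),$$

where $\gamma=R_l(0)-R_l$. The function $\gamma$ is $\frac12$-Lipschitz, and $\gamma(x)\ge(1-e^{-2l|x|})/(4l)$.

Since $\log\cosh(x/2)\le x^2/8$, the distribution $N(1/(2l),s^2)$ has $\Psi_F\le\lambda/16+1/2$ and $n\mathbb E\gamma\ge0.158\lambda-\sqrt\lambda$. As $\Psi_F\ge0$, every minimizer $q=N(\mu,\sigma^2)$ of $\Psi_{\eta_l}$ satisfies

$$n\,\mathbb E_q\gamma\ge0.095\lambda-\sqrt\lambda-\tfrac12.$$

On the other hand, $2s^2D_{\rm KL}(q\|\Pi_0)\ge\mu^2+(\sigma-s)^2$, so

$$n\,\mathbb E_q\gamma\le\tfrac n2\sqrt{\mu^2+\sigma^2}\le\sqrt\lambda\,\Big(1+\sqrt{2D_{\rm KL}(q\|\Pi_0)}\Big).$$

Also $\min\Psi_F\le\Psi_F(\Pi_0)\le1/2$. Hence, for large $\lambda$,

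$$\mathcal E(q)\ge\tfrac12(0.095\sqrt\lambda-2.5)^2-\tfrac12\ge\lambda/240.$$

For odd $n$, use $n-1$ such observations and append one with $x=0$. The constant $250$ absorbs the change. ∎

### A.5 Necessary Conditions for a Finite Excess

First, $\mathcal R_p(B)\ge p\,\mathcal R_1(B)$. To see this, place a copy of a one-dimensional problem on each coordinate, with a product prior. Off-diagonal entries of $\Sigma$ enter (1) only through $-\frac12\log\det\Sigma$. By Hadamard's inequality every minimizer is diagonal, so the problem separates and the excesses add. We may therefore take $p=1$ from now on.

Let $\varphi(t)=t-1-\log t$. The excess is the Bregman divergence of $\Psi_F$ from its minimizer $(\mu^*,\sigma^*)$. Discarding the contributions of the other convex summands gives

$$\mathcal E(N(\mu,\sigma^2))\ge\frac{(\mu-\mu^*)^2}{2S}+\varphi(\sigma/\sigma^*).\tag{10}$$

**Lemma A.2.** *Suppose $\mathcal R_1(B)<\infty$ and $B$ is continuous at every point of $I\times\{0\}$, where $I$ is an open interval.*

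*(i) The function $B(\cdot,0)-\psi$ is constant on $I$.*

*(ii) Suppose $\vartheta_0\in I$ and $B(\vartheta,\tau)=B(\vartheta,0)+\frac12\tau^2(\tilde w+o(1))$ as $(\vartheta,\tau)\to(\vartheta_0,0)$. Then $\tilde w>0$ and $\mathcal R_1(B)\ge\varphi\big(\sqrt{w(\vartheta_0)/\tilde w}\big)$.*

*Proof.* Fix $\vartheta_0\in I$ and $\lambda>0$. Take $x_i=1$, $y_i=0$, $S=1/(n\lambda)$ and $m=\vartheta_0+\psi'(\vartheta_0)/\lambda$. Up to a constant,

$$\Psi_B=n\big[B(\mu,\sigma)+\tfrac\lambda2\{(\mu-m)^2+\sigma^2\}\big]-\log\sigma.$$

For $B=F$ the stationarity equations are $\sigma^{-2}=n(\lambda+h)$ and $\mathbb E\psi'(\mu+\sigma Z)=\lambda(m-\mu)$. Hence $\mu^*\to\vartheta_0$ and $n\sigma^{*2}\to1/(\lambda+w(\vartheta_0))$ as $n\to\infty$.

Choose minimizers $(\mu_n,\sigma_n)$ of $\Psi_B$ with excess at most $\mathcal R_1(B)+1/n$. By (10), $\mu_n\to\vartheta_0$ and $\sqrt n\,\sigma_n$ stays in a compact subset of $(0,\infty)$.

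For (i), compare with $(\vartheta,\sigma_n)$, where $\vartheta\in I$, and let $n\to\infty$. This gives

$$B(\vartheta,0)-B(\vartheta_0,0)\ge\psi'(\vartheta_0)(\vartheta-\vartheta_0)-\tfrac\lambda2(\vartheta-\vartheta_0)^2.$$

So the increment of $B(\cdot,0)-\psi$ from $\vartheta_0$ to $\vartheta$ is at least $-(\frac\lambda2+\frac18)(\vartheta-\vartheta_0)^2$. Exchanging the two points shows that this function has derivative zero.

For (ii), compare with $(\mu_n,t/\sqrt n)$ for each $t>0$. Every limit point of $\sqrt n\,\sigma_n$ must minimize $(\lambda+\tilde w)t^2/2-\log t$. Thus $\lambda+\tilde w>0$ and $n\sigma_n^2\to1/(\lambda+\tilde w)$. By (10),

$$\mathcal R_1(B)\ge\varphi\Big(\sqrt{(\lambda+w(\vartheta_0))/(\lambda+\tilde w)}\Big).$$

Let $\lambda\downarrow0$. Finiteness of $\mathcal R_1(B)$ excludes $\tilde w=0$. ∎

### A.6 Proof of Theorem 3.2

Part (a) follows from Lemma A.2(i). In the other parts we may assume that a minimizer $q_B=N(\mu,\sigma^2)$ exists. All examples have $x_i=1$ and $y_i=0$, so $\Psi_B=nB+D_{\rm KL}$ is a sum of two nonnegative terms.

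*Part (b).* Take $\Pi_0=N(0,1)$ and let $n\to\infty$. Testing $N(-\log n,1/n)$ gives $\min\Psi_F\le\min\Psi_B=O(\log^2n)$. Hence $|\mu|+\sigma=O(\log n)$ and $B(\mu,\sigma)=O(n^{-1}\log^2n)$. Since $B\ge\psi(\mu)$, eventually $\mu<0$.

For $g\in\mathcal G$, the function $Q(z)=g(\mu+\sigma z)$ is a nonnegative quadratic on $z\le|\mu|/\sigma$. Equivalence of norms on quadratics gives an absolute constant $C$ with

$$\log2\le Q(|\mu|/\sigma)\le C(1+|\mu|/\sigma)^2\int_{-1}^0Q\phi\le C(1+|\mu|/\sigma)^2\,\mathbb Eg(\mu+\sigma Z).$$

Taking the infimum over $g$ shows that $\sigma^2=O(n^{-1}\log^4n)$. For the exact problem, $w\le\psi$ gives

$$(\sigma^*)^{-2}=1+nh\le1+nF(\mu^*,\sigma^*)=O(\log^2n).$$

So $\sigma/\sigma^*\to0$, and the right side of (10) diverges.

*Part (c).* Take $n=1$ and $\Pi_0=N(0,s^2)$, and let $s\to\infty$. Testing $N(-s,s^2/\log^2s)$ and using $F\le\log2+\mathbb EX_+$ gives

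$$\min\Psi_F\le\log\log s+O(1).\tag{11}$$

Testing $N(0,1)$ gives $\min\Psi_B\le\log s+O(1)$, so $|\mu|=O(s\sqrt{\log s})$. The inequality $\psi(x)\ge x/2$ implies $B(\mu,\sigma)\ge\mu/2+\sigma^2/8$. Hence $\sigma^2=O(s\sqrt{\log s})$, and

$$\Psi_F(q_B)\ge\log(s/\sigma)-\tfrac12\ge(\tfrac12-o(1))\log s.$$

By (11), the excess diverges.

*Part (d).* Use the same problem. Testing $N(-s\max_j|z_j|,s^2)$ gives $\min\Psi_B=O(1)$. Thus $D_{\rm KL}(q_B\|\Pi_0)=O(1)$, so $\mu/s$ and $\log(\sigma/s)$ are bounded. Consequently $F(\mu,\sigma)\ge\mathbb E(\mu+\sigma Z)_+\ge cs$ for some $c>0$. By (11), the excess diverges. ∎

### A.7 Proof of Theorem 3.3

The upper bound is Theorem 2.2. For the lower bound, let $B\in\mathcal B_K$ have $\mathcal R_1(B)<\infty$, and put $c=-\chi''(0)\ge0$.

By Lemma A.2(i), $f=\psi-g+\text{const}$ on $(0,\infty)$. Since $g$ is smooth there and $\chi'(0)=0$, the expansion in Lemma A.2(ii) holds at each $x>0$, with

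$$\tilde w(x)=g''(x)-cf(x)=\alpha_0+\alpha_1x+uQ(u)-c\log(1+u).$$

Here $\alpha_0,\alpha_1$ are constants and $Q$ is a polynomial of degree at most $K-1$. By the lemma, $\tilde w/w$ is positive and bounded. Letting $x\to\infty$ forces $\alpha_0=\alpha_1=0$. As $w\le u$,

$$\Big|\frac{\tilde w}w-1\Big|\ge\Big|\frac1{(1+u)^2}+c\,\frac{\log(1+u)}u-Q(u)\Big|.\tag{12}$$

Consider the $K$th Chebyshev coefficient on $[0,1]$,

$$\mathcal L[G]=\frac2\pi\int_0^\pi G\Big(\frac{1-\cos t}2\Big)\cos(Kt)\,dt.$$

It annihilates $Q$ and satisfies $|\mathcal L[G]|\le\frac4\pi\sup|G|$. For $a>0$, define $\theta>0$ by $\cosh\theta=2a+1$. The Fourier series of the Poisson kernel gives

$$\mathcal L\Big[\frac1{a+u}\Big]=\frac{4e^{-K\theta}}{\sinh\theta}>0.$$

Since $\log(1+u)/u=\int_1^\infty\{a(a+u)\}^{-1}da$, the logarithmic term in (12) has a nonnegative coefficient. Differentiating at $a=1$, where $e^\theta=\rho$, gives

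$$\mathcal L[(1+u)^{-2}]=(K+3/\sqrt8)\,\rho^{-K}.$$

Hence some $x>0$ satisfies $|\tilde w/w-1|\ge e_0:=\frac\pi4K\rho^{-K}$.

For $K\ge5$ we have $e_0<10^{-3}$, and Taylor's theorem gives $\varphi((1\pm e_0)^{-1/2})\ge e_0^2/9$. The function $\varphi$ is monotone on each side of one, so Lemma A.2(ii) yields

$$\mathcal R_p(B)\ge p\,\mathcal R_1(B)\ge\frac{p\,e_0^2}9\ge\frac{pK^2\rho^{-2K}}{15}.\qquad∎$$
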